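\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cen}{cen}

\begin{document}

\title[Strong convergence of the proximal point algorithm]{Strong Convergence of the Proximal Point Algorithm for Quasi-convex Minimization in Two-dimensional Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the CAT(0) piecewise Euclidean complexes of dimension at most two, with finitely many shapes of cells, in which the proximal point algorithm converges strongly for every quasi-convex function with a minimum point. They are those in which no link contains a $\pi$-convex ray. In the same class, the length of the generated sequence is bounded in terms of the initial distance to the minimizers if and only if the $\pi$-convex arcs in the links have bounded length. Neither answer changes if the function is required to be convex and Lipschitz with a ball of minimizers. In particular, a strong convergence statement of Khatibzadeh and Mohebbi is false in a square complex. It also fails in the Weil--Petersson completion of the Teichm\"uller space of the once-punctured torus, and in a three-dimensional complex whose links contain no $\pi$-convex ray.
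\end{abstract}

\maketitle

\section{Introduction}

Convexity and quasi-convexity are defined in terms of geodesics, and the proximal point algorithm needs only a distance. The algorithm can therefore be used in Hadamard spaces, including singular ones built from polyhedra. When the space is not locally compact, the general theorems give only $\Delta$-convergence, the analogue of weak convergence. It is natural to ask which assumptions on the function or on the space give convergence in the metric.

In Hilbert spaces, weak convergence for convex functions is due to Martinet \cite{mar} and Rockafellar \cite{ro}. G\"uler \cite{gul}, building on an example of Baillon, showed that strong convergence can fail. Further examples come from Hundal's construction \cite{hun,bmr}; see \cite{bt} for recent ones. All of them use infinitely many dimensions. On the other hand, if the minimizers contain a ball $B(z,b)$, an argument going back to Moreau \cite{mor} gives
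\begin{equation}\label{moreau}
\sum_{n\geq1}d(x_n,x_{n-1})\leq \frac{d^2(x_0,z)}{b},
\end{equation}
and so the convergence is strong. Goudou and Munier \cite{gm} used an argument of this type for gradient flows of quasi-convex functions.

In Hadamard spaces, Ba\v{c}\'ak \cite{bac1} proved $\Delta$-convergence for convex functions. Khatibzadeh and Mohebbi \cite{km} considered functions which are quasi-convex and weakly convex. Their Corollary 3.5 states that, for such a continuous function on any Hadamard space, the algorithm converges strongly if ${\rm int}(\Argmin f)\neq\varnothing$. The proof obtains \eqref{moreau} by asserting equality in the Cauchy--Schwarz inequality along a ray parallel to a given segment. Length bounds of another kind were proved in Euclidean spaces by Manselli and Pucci \cite{mp} and by Daniilidis, David, Durand-Cartagena and Lemenant \cite{dddl}. Ohta \cite{oh} and Lebedeva, Ohta and Zolotov \cite{loz} extended them to classes of CAT(0) spaces in which infinite branching is excluded.

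We show that \cite[Corollary 3.5]{km} is false already in dimension two, and we identify the obstruction. Let $X$ be a CAT(0) piecewise Euclidean complex of dimension at most two with finitely many shapes of cells. No local finiteness is assumed. We prove that strong convergence holds for all quasi-convex functions with a minimum point exactly when no link of $X$ contains a $\pi$-convex ray (Theorem \ref{strong}). Such a ray spans a convex flat sector of infinite angle. We also prove that \eqref{moreau} holds with some function of $d(x_0,z)$ and $b$ on the right exactly when the $\pi$-convex arcs in the links have bounded length (Theorem \ref{length}), and in that case the ball is not needed. Thus in these spaces an interior minimizer never helps, while infinite branching by itself does no harm. Our counterexamples are convex functions, so they do not contradict the $\Delta$-convergence statements of \cite{km}.

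Two ingredients are borrowed. The description of a proximal step as a projection onto a sublevel set is in \cite{dddl} and \cite[Lemma 3.3]{km}. The device of turning a point through many small angles, losing only a product of cosines in its norm, is taken from \cite{hun}.

In Section 2 we reduce the questions to successive projections onto nested convex sets and recall the geometry of complexes. Section 3 contains the two characterizations. In Section 4 we show that the strong convergence statement holds in complete smooth Hadamard manifolds of any dimension, finite or infinite, and fails in a Weil--Petersson completion. We end by showing that Theorem \ref{strong} does not extend to dimension three.

\section{Preliminaries and Basic Facts}

A Hadamard space is a complete geodesic metric space $(X,d)$ in which
\begin{equation}\label{cn}
d^2((1-t)x\oplus ty,z)\leq(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).
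\end{equation}
Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. We write $B(x,r)$ for the closed ball. The following facts are standard \cite{bac2,bh}. The nearest point projection $P_C$ onto a nonempty closed convex set $C$ satisfies
\begin{equation}\label{proj}
d^2(x,z)\geq d^2(x,P_Cx)+d^2(P_Cx,z),\qquad z\in C.
\end{equation}
A nonempty bounded set $A$ lies in a unique smallest closed ball. Its center $\cen A$ belongs to every closed convex set containing $A$, and its radius $\rad A$ satisfies
\begin{equation}\label{circ}
d^2(\cen A,\cen A')\leq(\rad A)^2-(\rad A')^2,\qquad \varnothing\neq A'\subset A.
\end{equation}
The asymptotic center of a bounded sequence $\{x_n\}$ is the unique minimizer of $\limsup d(x_n,\cdot)$. It belongs to every closed convex set containing a tail of the sequence.

A function $f:X\to]-\infty,+\infty]$ is quasi-convex if its sublevel sets are convex. All our functions are proper, that is, not identically $+\infty$. A \emph{proximal sequence} of $f$ with steps $\lambda_n>0$ is a sequence such that
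\begin{equation}\label{ppa}
x_{n+1}\in\Argmin\Big(f+\frac1{2\lambda_n}d^2(\cdot,x_n)\Big),\qquad n\geq0.
\end{equation}
Its length is $\sum d(x_n,x_{n+1})$. If $f$ is convex and lower semicontinuous, the minimizer $J^f_{\lambda_n}x_n$ in \eqref{ppa} exists and is unique, and $J^f_\lambda$ is nonexpansive. A convex function is $\alpha$-weakly convex in the sense of \cite{km} for every $\alpha>0$.

\begin{definition}
Let $X=C_0\supset C_1\supset\cdots$ be closed convex sets with $C_\infty:=\bigcap C_k\neq\varnothing$. A sequence with $y_k=P_{C_k}y_{k-1}$ for $k\geq1$ is a \emph{nested projection sequence}.

A continuous curve $\gamma:I\to X$ is a \emph{descent curve} if there is a nonincreasing family of closed convex sets $K_t\ni\gamma(t)$ such that
\begin{equation}\label{descent}
d(\gamma(t),z)\leq d(\gamma(s),z)\qquad\text{for } s\leq t,\ z\in K_t.
\end{equation}
\end{definition}

A descent curve is self-contracted, which means that $d(\gamma(t),\gamma(u))\leq d(\gamma(s),\gamma(u))$ for $s\leq t\leq u$. Consequently
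\begin{equation}\label{turn}
\diam\gamma([s,u])\leq2d(\gamma(s),\gamma(u)).
\end{equation}
We shall use the following theorem of \cite{dddl}: there is $A\geq1$ such that every self-contracted curve or finite sequence in $\mathbb R^2$ has length at most $A$ times its diameter.

\begin{lemma}\label{polygon}
Let $f$ be quasi-convex with $\Argmin f\neq\varnothing$. Every proximal sequence of $f$ is a nested projection sequence with $C_\infty\supset\Argmin f$. The broken geodesic through its terms is a descent curve of diameter at most $2\dist(x_0,\Argmin f)$.
\end{lemma}

\begin{proof}
For $n\geq1$ let $C_n$ be the closure of $\{f\leq f(x_n)\}$. By \eqref{ppa} these sets decrease and $x_n=P_{C_n}x_{n-1}$. Let $\gamma$ be the broken geodesic with $\gamma(n)=x_n$. Put $K_0=X$ and
$$K_t=\{x\in C_n:\ \dist(x,C_{n+1})\leq d(\gamma(t),x_{n+1})\},\qquad n<t\leq n+1.$$
These sets are closed, convex and nested, and they contain $\Argmin f$. Since $\dist(\cdot,C_{n+1})$ is $1$-Lipschitz, $\gamma(t)=P_{K_t}\gamma(s)$ for $n\leq s\leq t\leq n+1$. Now \eqref{proj} gives \eqref{descent}, and the bound on the diameter follows.
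\end{proof}

Conversely, every nested projection sequence is followed closely by the proximal sequences of a convex function.

\begin{lemma}\label{transfer}
Let $\{y_k\}$ be a nested projection sequence and let $\varepsilon,\Lambda>0$. There is a convex $1$-Lipschitz function $f:X\to\mathbb R$ with $\Argmin f=C_\infty$ and with the following property. Every proximal sequence of $f$ with $\lambda_n\leq\Lambda$ and $\sum\lambda_n=+\infty$ has a subsequence such that
$$d(x_{n_k},y_k)\leq d(x_0,y_0)+\varepsilon,\qquad k\geq0.$$
\end{lemma}

\begin{proof}
By \eqref{proj}, $d(y_{k-1},y_k)\leq D:=1+\dist(y_0,C_\infty)$. Take $\mu_1=1/2$ and choose $0<\mu_{k+1}\leq\mu_k/2$ with $2\mu_{k+1}(D/\mu_k+\Lambda)\leq2^{-k}\varepsilon$. Set
$$f=\sum_{j\geq1}\mu_j\dist(\cdot,C_j),\qquad f_k=\sum_{j=1}^k\mu_j\dist(\cdot,C_j).$$
Then $f$ is convex and $1$-Lipschitz, $\Argmin f=C_\infty$, and $f-f_k$ is $2\mu_{k+1}$-Lipschitz.

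Let $u=J_\lambda^{f_k}y$ and $v=J^f_\lambda y$. Adding the strong convexity inequalities of the two minimization problems gives $d^2(u,v)/\lambda\leq(f-f_k)(u)-(f-f_k)(v)$. Hence $d(u,v)\leq2\mu_{k+1}\lambda$, and so
\begin{equation}\label{perturb}
d(J^f_\lambda x,J^{f_k}_\lambda y)\leq d(x,y)+2\mu_{k+1}\lambda,\qquad x,y\in X.
\end{equation}

The resolvent of $\mu_k\dist(\cdot,C_k)$ moves $y$ along $[y,P_{C_k}y]$ by the distance $\min\{\lambda\mu_k,\dist(y,C_k)\}$. For $y\in C_{k-1}$ this point is also $J_\lambda^{f_k}y$, because $f_k\geq\mu_k\dist(\cdot,C_k)$ with equality on $C_{k-1}$. So the resolvents of $f_k$ carry $y_{k-1}$ to $y_k$ once the steps add up to at least $D/\mu_k$.

Let $n_0=0$, and let $n_k$ be the first index with $\sum_{n_{k-1}\leq n<n_k}\lambda_n\geq D/\mu_k$. This sum is at most $D/\mu_k+\Lambda$. By \eqref{perturb}, $d(x_{n_k},y_k)\leq d(x_{n_{k-1}},y_{k-1})+2^{-k}\varepsilon$, which proves the lemma.
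\end{proof}

\begin{definition}
$X$ has \emph{property} (N) if it contains a nonconvergent nested projection sequence with ${\rm int}\,C_\infty\neq\varnothing$.
\end{definition}

\begin{corollary}\label{N}
Suppose $X$ has property {\rm(N)} and $\Lambda>0$. There are a convex $1$-Lipschitz function $f$ with ${\rm int}(\Argmin f)\neq\varnothing$ and a nonempty open set $U$ such that no proximal sequence of $f$ with $x_0\in U$, $\lambda_n\leq\Lambda$ and $\sum\lambda_n=+\infty$ converges strongly.
\end{corollary}

\begin{proof}
There is $\varepsilon>0$ such that every tail of $\{y_k\}$ has diameter at least $5\varepsilon$. Apply Lemma \ref{transfer} and take $U=\{x:\ d(x,y_0)<\varepsilon\}$.
\end{proof}

By a \emph{$2$-complex} we mean a CAT(0) piecewise Euclidean polyhedral complex of dimension at most two with finitely many isometry types of cells. We refer to \cite[Chapters I.7 and II.5]{bh} for the facts below. Such a space is complete, and after subdivision we may assume it is simplicial. We denote its skeleta by $X^0$ and $X^1$.

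The link $\Gamma_p$ of a point $p$ is a metric graph with no cycle shorter than $2\pi$. The angle $\angle$ between two directions at $p$ is the minimum of $\pi$ and their distance in $\Gamma_p$. If $p$ is not a vertex, then $\Gamma_p$ consists of two points and a family of arcs of length $\pi$ joining them; we bisect these arcs. Then the edge lengths of all links belong to one finite subset of $(0,\pi)$. We can therefore fix $\omega\in(0,1/10]$ such that
\begin{equation}\label{omega}
\begin{gathered}
\text{every edge of a link is longer than $2\omega$, and}\\
\text{no edge path in a link has length in $(\pi-2\omega,\pi)$.}
\end{gathered}
\end{equation}

We call $p$ \emph{$a$-conical} if $B(p,a)$ is naturally isometric to the ball of radius $a$ about the apex of the Euclidean cone over $\Gamma_p$. This holds when $2a$ is less than the infimum of the distances, measured in the simplices containing $p$, from $p$ to their faces not containing $p$ \cite[Theorem I.7.16]{bh}. As there are finitely many shapes, we can fix $c\in(0,1)$ such that:
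\begin{itemize}
\item vertices are $c$-conical and at least $c$ apart;
\item every $p\in X^1\setminus X^0$ is $c\dist(p,X^0)$-conical;
\item every $p\notin X^1$ is $c\dist(p,X^1)$-conical.
\end{itemize}

Suppose $p$ is $a$-conical, $d(p,x)\geq a$ and $0<h=d(p,z)\leq a/2$. If $\theta$ is the angle at $p$ between $x$ and $z$, then
\begin{equation}\label{variation}
0\leq d(x,z)-d(x,p)+h\cos\theta\leq h^2/a.
\end{equation}
The first inequality follows from the CAT(0) law of cosines. For the second, pass through the point of $[p,x]$ at distance $a$ from $p$. Its distance to $z$ is $((a-h\cos\theta)^2+h^2\sin^2\theta)^{1/2}\leq a-h\cos\theta+h^2/a$.

\begin{definition}
A \emph{$\pi$-convex arc} of length $\ell$ in a link is a map $\rho$ from $[0,\ell]$ to the link such that
$$\angle(\rho(s),\rho(t))=\min\{|s-t|,\pi\}\qquad\text{for all }s,t.$$
A \emph{$\pi$-convex ray} is such a map defined on $[0,+\infty)$. We denote by $\Theta(X)$ the supremum of the lengths of the $\pi$-convex arcs in all links of $X$.
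\end{definition}

In a graph the distance to a point is not constant on any interval. So a graph of diameter at most $\pi$ has no $\pi$-convex arc longer than $\pi$, and longer arcs occur only at vertices of $X$.

\section{Proximal Point Algorithm in Two-dimensional Complexes}

In this section $X$ is a $2$-complex. We study a descent curve through its direction as seen from a suitable point. Call a continuous path $\xi$ in a link \emph{almost contracted} if
\begin{equation}\label{almost}
\angle(\xi(t),\xi(u))\leq\angle(\xi(s),\xi(u))+\omega\qquad\text{for }s\leq t\leq u.
\end{equation}
Diameters in a link are taken with respect to $\angle$.

\begin{lemma}\label{graph}
Let $\xi:I\to\Gamma_p$ be almost contracted.

{\rm(a)} If $I=[T,+\infty)$ and $\xi$ eventually stays outside each compact set, then $\Gamma_p$ contains a $\pi$-convex ray.

{\rm(b)} If $I$ is compact and is divided into $M$ consecutive closed intervals, on each of which $\xi$ has diameter at least $1$, then $M\leq5(\Theta(X)+2\pi)+3$.
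\end{lemma}

\begin{proof}
We erase the loops of $\xi$. Let $v_0$ be the first vertex of $\Gamma_p$ met by $\xi$, if there is one. Given $v_i$, let $t_i$ be the last time at which $\xi=v_i$, and let $v_{i+1}$ be the first vertex met after $t_i$, if there is one. Between these two visits $\xi$ lies in a single open edge and crosses it. Thus $v_0v_1\cdots$ is an injective edge path $\rho$. In case (a) it is infinite.

We claim that $\rho$ is $\pi$-convex. Let $i<j$ and $\angle(v_i,v_j)<\pi$. Suppose the shortest path from $v_i$ to $v_j$ does not begin with the edge $v_iv_{i+1}$. Let $\zeta$ be the point of this edge at distance $2\omega$ from $v_i$. The path from $\zeta$ through $v_i$ to $v_j$ does not backtrack, and by \eqref{omega} its length is at most $\pi$. It is therefore a shortest path, and $\angle(\zeta,v_j)=\angle(v_i,v_j)+2\omega$. Since $\zeta=\xi(t)$ for some $t\in(t_i,t_j)$, this contradicts \eqref{almost}.

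By induction on $j-i$, the shortest path from $v_i$ to $v_j$ lies in $\rho$. A path can leave and rejoin $\rho$ only at vertices. Hence every geodesic shorter than $\pi$ with ends on $\rho$ lies in $\rho$. This proves the claim and (a).

In case (b), \eqref{almost} shows that $\xi$ stays within $\omega$ of a vertex between any two visits to it. So $\xi(I)$ lies in the $\omega$-neighborhood of the union $G$ of $\rho$ and at most two further edges, an initial and a final one. The total length of $G$ is at most $\Theta(X)+2\pi$. Let $s_1<\dots<s_M$ be the left ends of the intervals. For $i<j$, \eqref{almost} gives
$$1\leq\diam\xi([s_i,s_j])\leq2\angle(\xi(s_i),\xi(s_j))+2\omega.$$
Therefore $G$ contains $M$ points at mutual distances at least $\frac12-3\omega\geq\frac15$, and (b) follows.
\end{proof}

\begin{lemma}\label{local}
There is $L=L(X)\geq100$ with the following property. Let $\gamma:I\to X$ be a descent curve and let $q\in K_t$ for all $t\in I$. Suppose that $e>0$, $r\geq(L+2)e$ and
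$$|d(\gamma(t),q)-r|\leq e,\qquad t\in I.$$
Let $p$ be an $Le$-conical point with $d(p,q)\leq e$, and let $\xi(t)\in\Gamma_p$ be the direction of $[p,\gamma(t)]$. Then $\xi$ is almost contracted. Moreover, $\diam\xi(J)\geq1$ for every interval $J\subset I$ with $\rad\gamma(J)\geq r-e$.
\end{lemma}

\begin{proof}
We have $|d(\gamma(t),p)-r|\leq2e$. Hence $d(\gamma(t),p)\geq Le$ and $\xi$ is continuous. Put $h=\sqrt L\,e$, and let $z_u$ be the point of $[p,\gamma(u)]$ at distance $h$ from $p$. By \eqref{variation} with $a=Le$,
\begin{equation}\label{three}
\big|d(\gamma(t),z_u)-r+h\cos\angle(\xi(t),\xi(u))\big|\leq3e,\qquad t,u\in I.
\end{equation}
By convexity of the metric, $z_u$ is within $e$ of $[q,\gamma(u)]\subset K_u$. So for $s\leq t\leq u$ we have $d(\gamma(t),z_u)\leq d(\gamma(s),z_u)+2e$, and \eqref{three} gives
$$\cos\angle(\xi(t),\xi(u))\geq\cos\angle(\xi(s),\xi(u))-8/\sqrt L.$$
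Since $\arccos$ is uniformly continuous, this implies \eqref{almost} when $L$ is large enough in terms of $\omega$.

Finally, suppose $\diam\xi(J)<1$ and take $u\in J$. By \eqref{three}, $\gamma(J)$ lies in the ball about $z_u$ of radius $r-h\cos1+3e$. This is less than $r-e$, because $L\geq100$.
\end{proof}

The next lemma provides the examples.

\begin{lemma}\label{sector}
{\rm(a)} If a link of $X$ contains a $\pi$-convex ray, then $X$ has property {\rm(N)}.

{\rm(b)} There is $b=b(X)>0$ such that the following holds whenever a link contains a $\pi$-convex arc of length $m+5$, where $m\geq1$ is an integer. Some convex $1$-Lipschitz function $f$ has a proximal sequence with $\lambda_n=1$ and length at least $cm/4$, while $\Argmin f\supset B(z,b)$ for a point $z$ with $d(x_0,z)\leq2c$.
\end{lemma}

\begin{proof}
Let $\rho:I\to\Gamma_p$ be the ray or arc; then $p$ is a vertex. For $0\leq r\leq c$ write $(r,\theta)$ for the point at distance $r$ from $p$ in the direction $\rho(\theta)$. For a closed interval $J\subset I$, let $S(J)$ be the set of these points with $\theta\in J$. It is isometric to a closed ball about the apex of the Euclidean cone over $J$. Thus it is complete and geodesic, and so closed and convex in $X$. For $\theta\in I$ with $\theta\geq5$ put
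$$D_\theta=S([0,1])\cup S(I\cap[\theta,+\infty)).$$
This set is closed and convex too, since $5-1>\pi$ and geodesics between the two pieces pass through $p$. By \eqref{omega}, $S([0,1])$ contains a flat sector of radius $c$ and angle $2\omega$ inside one triangle. Interiors of triangles are open in $X$, so $S([0,1])$ contains a ball whose radius $b$ depends only on $c$ and $\omega$.

For $5\leq\theta<\theta'\leq\theta+1$, the law of cosines gives
$$P_{D_{\theta'}}(r,\theta)=(r\cos(\theta'-\theta),\theta').$$
Take $\theta_0=5$ and positive increments $\delta_k=\theta_k-\theta_{k-1}$ with $\sum\delta_k^2\leq1$. The sets $C_k=D_{\theta_k}$, $k\geq1$, and the point $y_0=(c,5)$ generate $y_k=(r_k,\theta_k)$, where
$$r_k=c\prod_{j\leq k}\cos\delta_j\geq c\Big(1-\frac12\sum\delta_j^2\Big)\geq\frac c2.$$

For (a) take $\delta_k=1/(k+1)$. Then $\theta_k\to+\infty$, and $d(y_k,y_l)\geq c$ whenever $\theta_l-\theta_k\geq\pi$.

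For (b) take $\delta_k=1/m$ for $k\leq m^2$, and keep the sets constant afterwards. Consecutive terms of $y_0,y_m,y_{2m},\dots,y_{m^2}$ are at least $c\sin\frac12>0.45c$ apart. Apply Lemma \ref{transfer} with $x_0=y_0$, $\Lambda=1$ and $\varepsilon=c/10$.
\end{proof}

\begin{theorem}\label{strong}
Let $X$ be a CAT(0) piecewise Euclidean complex of dimension at most two with finitely many shapes of cells. The following are equivalent.
\begin{itemize}
\item[(i)] No link of $X$ contains a $\pi$-convex ray.
\item[(ii)] Every proximal sequence of a proper quasi-convex function with $\Argmin f\neq\varnothing$ converges strongly, whatever the steps.
\item[(iii)] Every proximal sequence with $\lambda_n=1$ of a convex $1$-Lipschitz function with ${\rm int}(\Argmin f)\neq\varnothing$ converges strongly.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Lemma \ref{sector}(a) and Corollary \ref{N}. Assume (i). By Lemma \ref{polygon} it suffices to prove that every bounded descent curve $\gamma:[0,+\infty)\to X$ has a limit.

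For $z\in K:=\bigcap K_t$, the distance $d(\gamma(t),z)$ decreases to a limit $r(z)$. If $t_j\to+\infty$, the asymptotic center of $\{\gamma(t_j)\}$ lies in $K$, so it is the unique minimizer of $r(\cdot)$ on $K$. It is therefore the same point $p$ for all such sequences.

Suppose $r:=r(p)>0$. Choose $a\in(0,r]$ such that $p$ is $a$-conical. Apply Lemma \ref{local} on $[T,+\infty)$ with $q=p$, $e=a/(L+2)$ and $T$ large. It shows that the direction $\xi(t)\in\Gamma_p$ of $\gamma(t)$ is almost contracted on this interval.

Suppose that $\xi(t_j)\to\zeta$ for some $t_j\to+\infty$. Let $z$ be the point at distance $a/2$ from $p$ in the direction $\zeta$. By \eqref{variation},
$$\limsup d(\gamma(t_j),z)\leq r-\frac a2+\frac a4<r,$$
although $p$ is the asymptotic center. Hence $\xi$ eventually stays outside each compact set, and Lemma \ref{graph}(a) contradicts (i). So $r=0$ and $\gamma(t)\to p$.
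\end{proof}

To estimate lengths we need a finite form of this argument which works at every scale.

\begin{lemma}\label{doubling}
Suppose $\Theta(X)<+\infty$, $R>0$ and $0<\delta<1$. There is $N=N(X,R,\delta)$ such that, for $0<D\leq R$, every descent curve on a compact interval with diameter at most $D$ can be divided into at most $N$ subarcs of diameter at most $\delta D$.
\end{lemma}

\begin{proof}
Fix an integer $M>5(\Theta(X)+2\pi)+3$ and put $Q=L/c$. Choose $\eta\in(0,1)$ with
\begin{equation}\label{eta}
2Q^2(L+2)\sqrt{2\eta}\leq\min\{\delta/2,\ c/R\}.
\end{equation}
Take an integer $m>1/\eta$ and put $N=(M+2)^m$. Cut off successive subarcs of diameter exactly $\delta D$ as long as possible. It is enough to show that we obtain fewer than $N$ of them.

Suppose we obtain $N$. Group their parameter intervals into $M+2$ consecutive blocks with equally many members. Divide each block in the same way, and continue for $m$ generations. All the corresponding arcs have radius in $[\delta D/2,D]$. The radius cannot drop by more than $\eta D$ in each of $m$ successive generations. Hence some block $J$ (possibly the union of all $N$ intervals) has children $J_1,\dots,J_{M+2}$ with
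$$\rad\gamma(J_i)\geq r-\eta D\quad\text{for all }i,\qquad\text{where } r:=\rad\gamma(J).$$

Let $q=\cen\gamma(J_{M+2})$ and $e_0=\sqrt{2\eta}\,D\geq\eta D$. Then $q\in K_t$ for $t\in J_1\cup\dots\cup J_{M+1}$. By \eqref{circ}, $q$ is within $e_0$ of $\cen\gamma(J)$, so $d(\gamma(t),q)\leq r+e_0$ on $J$. At some time in $J_{M+1}$ this distance is at least $r-e_0$, and by \eqref{descent} the same holds at all earlier times. Thus
$$|d(\gamma(t),q)-r|\leq e_0\qquad\text{on }I:=J_1\cup\dots\cup J_M.$$

We now choose $p$ and $e$. If $\dist(q,X^1)\geq Qe_0$, take $p=q$ and $e=e_0$. Otherwise pick $p'\in X^1$ with $d(q,p')<Qe_0$. If $\dist(p',X^0)\geq Q^2e_0$, take $p=p'$ and $e=Qe_0$. In the remaining case take $e=2Q^2e_0$ and let $p$ be a vertex with $d(p,q)\leq e$.

In all three cases $p$ is $Le$-conical and $r\geq(L+2)e$, by the choice of $c$ and \eqref{eta}. Lemma \ref{local} gives an almost contracted path in $\Gamma_p$ whose diameter is at least $1$ on each of $J_1,\dots,J_M$. This contradicts Lemma \ref{graph}(b).
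\end{proof}

\begin{theorem}\label{length}
Let $X$ be as in Theorem \ref{strong}. The following are equivalent.
\begin{itemize}
\item[(i)] $\Theta(X)<+\infty$.
\item[(ii)] For each $R>0$ there is a common finite bound for the lengths of all proximal sequences of proper quasi-convex functions with $\dist(x_0,\Argmin f)\leq R$.
\item[(iii)] For all $R,b>0$ there is a common finite bound for the lengths of the proximal sequences with $\lambda_n=1$ of convex $1$-Lipschitz functions such that $\Argmin f$ contains a ball $B(z,b)$ with $d(x_0,z)\leq R$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Lemma \ref{sector}(b). Assume (i). By Lemma \ref{polygon} it suffices to bound the length of a descent curve $\gamma$ of diameter at most $2R$ defined on a compact interval. We proceed in three steps.

1) A \emph{book} is a line, called the spine, with any number of half-planes glued along it. We show that a continuous self-contracted curve of diameter $D$ in a book has length at most $(2A+2A^2)D$, where $A$ is the planar constant of Section 2.

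Each maximal excursion off the spine lies in one half-plane. At most two excursions contain an end of the parameter interval, and each of them has length at most $AD$. By \eqref{turn}, any other excursion has length at most $2A$ times the distance between its ends. Given a finite partition, add to it the ends of the excursions which contain a partition point. The resulting points on the spine form a self-contracted sequence in a line, of length at most $AD$. So the inscribed polygon has length at most $2AD+2A\cdot AD$.

2) Put $c_1=c^2/4$. If $\sigma=\dist(x,X^0)>0$, then $B(x,c_1\sigma)$ embeds isometrically in a book. Indeed, if $\dist(x,X^1)\geq c\sigma/4$, this ball is a flat disc. Otherwise $x$ is within $c\sigma/4$ of a point $p\in X^1$ with $\dist(p,X^0)\geq3\sigma/4$. Then our ball lies in $B(p,3c\sigma/4)$, which is a ball in the cone over $\Gamma_p$, and this cone is a book.

3) By Lemma \ref{doubling}, divide $\gamma$ into subarcs of diameter at most $c_1c/4$, their number being bounded in terms of $X$ and $R$. A subarc with a point at distance at least $c/4$ from $X^0$ has bounded length by 1) and 2). Any other subarc lies in $B(v,c/2)$ for a vertex $v$, and there $\dist(\cdot,X^0)=d(\cdot,v)$.

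Restrict $\gamma$ to such a subarc. For $k\geq1$ let $J_k$ be the smallest interval, possibly empty, containing all $t$ with $d(\gamma(t),v)\leq2^{-k}c$. Then $J_1$ is the whole interval, and $\diam\gamma(J_k)\leq2^{2-k}c$ by \eqref{turn}. The closure of $J_k\setminus J_{k+1}$ consists of at most two intervals, on which $d(\gamma(t),v)\geq2^{-k-1}c$. Lemma \ref{doubling} divides each of the corresponding arcs into at most $N(X,2,c_1/8)$ subarcs of diameter at most $2^{-k-1}c_1c$.

By 1) and 2), the length of $\gamma$ on $J_k\setminus J_{k+1}$ is at most $C2^{-k}$, where $C$ depends only on $X$. Since $\diam\gamma(J_k)\to0$, every polygon inscribed in our subarc has length at most $\sum_kC2^{-k}=C$.
\end{proof}

For square complexes both conditions are combinatorial. A path in a graph is \emph{induced} if its vertices are distinct and no two nonconsecutive ones are adjacent.

\begin{corollary}\label{square}
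A CAT(0) complex of unit squares satisfies the conditions of Theorem \ref{strong} if and only if no vertex link contains an infinite induced path. It satisfies those of Theorem \ref{length} if and only if the induced paths in its vertex links have bounded length.
\end{corollary}

\begin{proof}
All edges of the vertex links have length $\pi/2$. So two distinct vertices of a link are at angle less than $\pi$ exactly when they are adjacent, and an edge path is $\pi$-convex exactly when it is induced. Removing at most two partial edges from a long $\pi$-convex arc or ray leaves an edge path.
\end{proof}

The cone over a simple triangle-free graph with edges of length $\pi/2$ is a CAT(0) square complex, and all three possibilities occur among these cones. For an infinite complete bipartite graph, the lengths are bounded. For a star with one arm of each finite length, convergence is always strong, but no estimate such as \eqref{moreau} holds. For the two-sided infinite path, the cone is the completed universal cover of the punctured plane. It has property (N), and Corollary \ref{N} with $\lambda_n=1$ gives a counterexample to \cite[Corollary 3.5]{km}, where one may take $\alpha=1/4$.

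\section{Proximal Point Algorithm in Other Hadamard Spaces}

We first record what a ball of minimizers does give in a general Hadamard space.

\begin{proposition}\label{repair}
Let $f$ be a proper quasi-convex function on a Hadamard space $X$ with $B(z,b)\subset\Argmin f$, $b>0$, and let $\{x_n\}$ be a proximal sequence. If $0<t<1$ and $td(x_0,z)\leq b$, then $w_n=(1-t)z\oplus tx_n$ converges strongly. In particular, $\{x_n\}$ converges strongly if $X$ is a complete simply connected Riemannian manifold of nonpositive curvature modelled on a Hilbert space.
\end{proposition}

\begin{proof}
By Lemma \ref{polygon} and \eqref{proj}, the distance from $x_n$ to any fixed minimizer is nonincreasing. Put $r_n=d(x_n,z)$. Since $w_n\in B(z,b)$, for $m\geq n$ we have $d(x_m,w_n)\leq d(x_n,w_n)=(1-t)r_n$. By \eqref{cn},
$$d^2(w_m,w_n)\leq(1-t)t^2r_n^2+t(1-t)^2r_n^2-t(1-t)r_m^2=t(1-t)(r_n^2-r_m^2).$$
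So $\{w_n\}$ is Cauchy. In the manifold case $\exp_z$ is a diffeomorphism by the Cartan--Hadamard theorem \cite[Chapter IX]{lang}, and $x_n=\exp_z(t^{-1}\exp_z^{-1}w_n)$.
\end{proof}

The last conclusion fails for completions of incomplete manifolds, even when the added points are isolated.

\begin{theorem}\label{surface}
Let $X$ be a Hadamard space and $Z\subset X$ a nonempty closed discrete set. Suppose that $Y=X\setminus Z$ is convex and is isometric to a smooth Riemannian surface without boundary. Then $X$ has property {\rm(N)}.
\end{theorem}

\begin{proof}
Choose $p\in Z$ and $z\in Y$ with $\ell=d(z,p)$ so small that $B(p,4\ell)\cap Z=\{p\}$. The surface $Y$ has nonpositive curvature, and any two of its points are joined by a unique geodesic in $Y$. So it has global polar coordinates $(r,\varphi)$ about $z$. Let $\varphi=0$ be the direction of $[z,p]$; this ray of $Y$ has length $\ell$. Since $X$ is complete, a ray of finite length ends at a point of $Z$. Hence all other rays have length at least $3\ell$.

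For $-1\leq\varphi<0$, let $D_\varphi$ be the closure in $X$ of the sector of $Y$ with angles in $[\varphi,1]$. A segment in $Y$ which does not lie on a geodesic through $z$ meets each such geodesic at most once. Its angular coordinate is therefore monotone and varies by less than $\pi$. It follows that $D_\varphi$ is convex. All these sets contain the open sector with angles in $(0,1)$.

Let $y=(r,\varphi)$ with $\ell\leq r\leq2\ell$, and let $\varphi<\varphi'<0$. Every segment from $y$ to the sector with angles in $[\varphi',1]$ meets the ray $\varphi'$. Thus $y'=P_{D_{\varphi'}}y$ has the form $(r',\varphi')$, and $r'\leq r$ by \eqref{proj}.

Let $\varphi,\varphi'$ vary in a compact subinterval of $[-1,0)$, with $\varphi'-\varphi$ small. Then $d(y,y')=O(\varphi'-\varphi)$, so $[y',y]$ lies in a fixed compact subset of $Y\setminus\{z\}$. This segment is perpendicular to the ray at $y'$, so the smooth function $d(z,\cdot)$ has derivative zero along it at $y'$. Hence $r-r'=O((\varphi'-\varphi)^2)$, uniformly in $r\in[\ell,2\ell]$.

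Start from $y_0=(2\ell,-1)$. For each $j\geq1$, subdivide $[-1/j,-1/(j+1)]$ so finely that the successive projections decrease $r$ by at most $2^{-j-1}\ell$ in total on this interval. We obtain a nested projection sequence $y_k=(r_k,\varphi_k)$ with $3\ell/2\leq r_k\leq2\ell$ and $\varphi_k\to0$. Its limit, if it existed, would be a point of $Y$ with $\varphi=0$ and $r\geq3\ell/2$. There is no such point.
\end{proof}

\begin{corollary}
The conclusion of Corollary \ref{N} holds in the Weil--Petersson completion of the Teichm\"uller space of the once-punctured torus.
\end{corollary}

\begin{proof}
This Teichm\"uller space is a smooth geodesically convex surface \cite{wol1}. Its completion is CAT(0), and the added points are the noded tori, whose mutual distances are bounded below by a positive constant \cite{mas,wol2}. So Theorem \ref{surface} applies.
\end{proof}

Finally we show that the restriction on the dimension in Theorem \ref{strong} cannot be relaxed.

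\begin{theorem}\label{dimthree}
There is a three-dimensional CAT(0) piecewise Euclidean complex with finitely many shapes of cells which has property {\rm(N)}, although the link of none of its points contains a $\pi$-convex ray.
\end{theorem}

\begin{proof}
1) \emph{The space.} Let $\Sigma_0$ be the strip formed by the spherical triangles
$$T_{2k-1}=(u_{k-1},u_k,w_k),\qquad T_{2k}=(w_k,u_k,u_{k+1}),\qquad k\geq1,$$
all of whose sides have length $\pi/2$. Each triangle is glued to the next one along the edge joining its second and third vertices. The cone over $\Sigma_0$ is a chain of octants $O_j$ glued along faces. It is CAT(0) by Reshetnyak's gluing theorem, and so $\Sigma_0$ is CAT(1) by Berestovskii's theorem \cite[II.11.1, II.3.14]{bh}. Note that $\Sigma_0$ is locally finite and its bounded subsets are relatively compact.

Join $u_i$ to $u_j$ by a new arc of length $7\pi/8$ whenever their distance in $\Sigma_0$ is at least $2\pi$. Call these arcs \emph{bridges}, and call the resulting complex $\Sigma$. Its vertex links contain no cycles. An embedded circle which uses one, two or at least three bridges has length at least $7\pi/8+2\pi$, $7\pi/4+\pi/2$ or $21\pi/8$, respectively. So $\Sigma$ satisfies the link condition and has no isometrically embedded circle shorter than $2\pi$. Since it has finitely many shapes, it is CAT(1) \cite[II.5.4]{bh}.

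Let $X$ be the cone over $\Sigma$, with one extra octant $O$ attached at the apex. Then $X$ is CAT(0), and it is tiled by unit cubes and congruent rhombi.

2) \emph{There are no $\pi$-convex rays.} A $\pi$-convex ray is injective, eventually stays outside each compact set, and contains every geodesic shorter than $\pi$ between two of its points. If a ray in $\Sigma$ passed through infinitely many $u_k$, it would contain infinitely many bridges with a common end, which is impossible. So a tail of it lies in $\Sigma_0$ and avoids all $u_k$.

For large $k$ this tail crosses $T_{2k-1}\cup T_{2k}$ from the open edge $u_{k-1}u_k$ to the open edge $u_ku_{k+1}$. This union is a spherical lune of angle $\pi/2$, and the two edges make up one of its boundary semicircles. A local geodesic of the lune between two interior points of that semicircle runs along it. So the tail passes through $u_k$, a contradiction.

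The link of a point other than the apex is either compact, or is a compact set with infinitely many arcs attached between the same two points. An injective ray eventually avoids these two points and then stays in a compact set. So these links contain no $\pi$-convex ray either.

3) \emph{The convex sets.} Use coordinates $(s_1,s_2,s_3)$ in $O_j$, in the order of the vertices of $T_j$. Then $O_j$ meets the later octants in the face $s_1=0$. For $0\leq\varphi\leq\pi/2$ put
$$F_{j,\varphi}=\{s\in O_j:\ s_1\leq2s_2,\ \ s_1\sin\varphi\leq s_3\cos\varphi\}.$$
This is a convex cone containing that face. Let $E_{j,\varphi}$ be the union of $F_{j,\varphi}$, the octants $O_i$ with $i>j$, the octant $O$, and the sectors over those bridges whose ends both lie in $\bigcup_{i>j}T_i$. These closed sets decrease as $(j,\varphi)$ increases lexicographically.

To prove that $E_{j,\varphi}$ is convex, let $W$ be its set of directions in $\Sigma$. We must show that a geodesic shorter than $\pi$ with ends in $W$ lies in $W$. The inequality $s_1\leq2s_2$ ensures that each $u_k\notin W$ is at distance at least $\arctan\frac12>\pi/8$ from $W$. A bridge not contained in $W$ has such a vertex as an end, and its interior misses $W$. So our geodesic cannot use it. The pieces of the geodesic in $\Sigma_0$ thus have their ends in $W$. They stay in $W$, because $F_{j,\varphi}\cup\bigcup_{i>j}O_i$ is convex in the chain of octants.

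4) \emph{The sequence.} Let $y=(\sigma\cos\varphi,\tau,\sigma\sin\varphi)\in O_j$ with $\sigma,\tau\in[\frac12,1]$, and let $\varphi<\varphi'\leq\pi/2$. The point of $F_{j,\varphi'}$ nearest to $y$ is
$$(\sigma'\cos\varphi',\tau,\sigma'\sin\varphi'),\qquad\sigma'=\sigma\cos(\varphi'-\varphi).$$
It is also the nearest point of $E_{j,\varphi'}$. Indeed, a geodesic from $y$ to $E_{j,\varphi'}$ stays in $E_{j,\varphi}$, and so it can leave $O_j$ only through the face $s_1=0$, which lies in $F_{j,\varphi'}$.

Start from $(1,1,0)\in O_1$. In $O_j$ increase $\varphi$ from $0$ to $\pi/2$ in $2^{j+2}$ equal steps. The last point obtained lies in the face $s_3=0$ of $O_{j+1}$, where we continue. The product of all the cosines is at least $1-\sum_j\pi^22^{-j-5}>\frac12$, so $\sigma$ and $\tau$ always remain in $[\frac12,1]$.

This nested projection sequence stays away from the apex, and its directions leave every compact subset of $\Sigma_0$. For points of $\Sigma_0$, distances less than $7\pi/8$ are the same in $\Sigma_0$ and in $\Sigma$. Hence the sequence does not converge. All the sets contain $O$, so $X$ has property (N).
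\end{proof}

\end{document}
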